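\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Mechanism Design for Connecting Regions with Construction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan, Lin, Qin and Wang showed that, when an obstacle cuts a line into two regions, the pathway of minimum social cost can be selected by a group strategyproof mechanism. Their pathway is free to build and may join any two points of the regions. We ask for which construction costs and feasibility constraints the optimum can still be selected truthfully, when agents may misreport within their own region. Suppose that travel on the pathway costs $k\in(0,1)$ per unit. We prove that a lower semicontinuous construction cost admits an optimal strategyproof mechanism, for all population sizes and all weights on the cost, if and only if it is convex and satisfies two exchange inequalities. Randomization does not enlarge this class, and inside it a deterministic group strategyproof mechanism is optimal. In particular, a cost that depends only on the length qualifies exactly when it is convex. A closed feasible set qualifies exactly when it is described by bounds on the endpoints, on the length, and on points in the middle $k$-fraction of the pathway. The optimal mechanisms need not be generalized medians, contrary to the characterization previously stated for this model. We prove that the deterministic, anonymous, continuous and nonbossy strategyproof mechanisms are exactly the medians defined by a net of phantom curves.
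\end{abstract}

\section{Introduction}\label{sec:intro}

When a flood or a closure cuts a road in two, a planner must decide where a replacement pathway should leave the road and where it should rejoin it. The best choice depends on where the travelers live, and they may misreport this information. Chan, Lin, Qin and Wang \cite{CLQW} formulated the situation as a mechanism design problem without money. The road is the interval $[0,1]$, the pathway is an edge $(a,b)$ that passes over the obstacle, and crossing it costs $k(b-a)$ for a constant $k\in[0,1)$. Each agent travels through the pathway to the far end of the opposite region. They proved that the social cost is minimized exactly by a group strategyproof mechanism.

In that result, building the pathway costs nothing and every pair of endpoints is available. A planner usually faces a different problem. A longer bridge is more expensive, there may be a maximum span, and a central pier may have to stand on firm ground. Such considerations tie the two endpoints together, whereas the mechanism of \cite{CLQW} chooses each endpoint from the reports of its own region. Once the endpoints are tied, an agent can accept a worse endpoint on her side in order to obtain a better one on the other side. This leads to the following question.

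\begin{quote}
\emph{For which construction costs and feasibility constraints can the optimal pathway still be selected by a strategyproof mechanism?}
\end{quote}

\subsection{Our Contribution}

A construction cost is a lower semicontinuous function $C$ of the edge, where the value $+\infty$ marks an infeasible edge. The planner minimizes the social cost plus $\tau C$, for a weight $\tau>0$, and the agents bear only their travel costs. As in \cite{CLQW}, agents can misreport within their own region. We call $C$ \emph{implementable} if an optimal strategyproof mechanism, possibly randomized, exists for all numbers of agents and all $\tau$.

Our main result is that, for $k\in(0,1)$, a construction cost is implementable if and only if it is convex and satisfies two exchange inequalities (Theorems~\ref{thm:suff} and~\ref{thm:nec}). When the condition holds, the optimum with a simple tie-breaking rule is group strategyproof, and this direction also holds for $k=0$. The case $C=0$ is the social cost result of \cite{CLQW}. The converse assumes nothing about anonymity, continuity or tie-breaking.

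For $k\in(0,1)$, the condition takes an explicit form in three natural cases (Section~\ref{sec:special}).
\begin{itemize}
\item A cost $c(b-a)$ that depends only on the length is implementable if and only if $c$ is convex. Thus a maximum span can be respected without any loss, while strictly concave costs (economies of scale) are not implementable.
\item A twice continuously differentiable cost is implementable if and only if it is convex and its second derivatives satisfy
$-\min(C_{aa},C_{bb})\le C_{ab}\le \frac{1+k}{1-k}\min(C_{aa},C_{bb})$.
\item A closed set of feasible edges is implementable if and only if it is described by upper and lower bounds on $a$, on $b$, on $b-a$, and on points $\mu a+(1-\mu)b$ with $\frac{1-k}{2}\le\mu\le\frac{1+k}{2}$.
\end{itemize}

These optimal mechanisms let the reports of one region move the endpoint in the other. Corollary~1 of \cite{CLQW} would rule this out, since it states that every anonymous strategyproof mechanism is a two-dimensional generalized median. That statement is incorrect, and Example~\ref{ex:counter} is a counterexample in the original model. The omitted mechanisms matter: under a maximum span, every generalized median can lose a factor of $\frac{2+k}{1+2k}$ in social cost (Proposition~\ref{prop:gap}).

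We therefore begin with a new characterization. For every $k\in[0,1)$, a deterministic anonymous mechanism is strategyproof, continuous and nonbossy if and only if it is the median defined by a \emph{net} (Theorem~\ref{thm:net}). A net is a grid of phantom curves with slopes in $[-1,\frac{1+k}{1-k}]$, and the generalized medians correspond to the grids that are parallel to the axes. All these mechanisms are group strategyproof. Neither continuity nor nonbossiness can be dropped from the characterization.

\paragraph{Organization.} Section~\ref{sec:model} gives the model, and Section~\ref{sec:cha} proves the characterization by nets. Section~\ref{sec:soc} determines the implementable construction costs. Section~\ref{sec:special} treats the three special cases.

\subsection{Related Works}

\paragraph{Pathways and bridges.}
Our setting belongs to mechanism design without money for location problems \cite{PT}, and the closest work is \cite{CLQW}. Chan and Wang \cite{CW} add a shortcut that improves access to a fixed facility. More recently, Qin et al.\ \cite{QWLFL} and Geng et al.\ \cite{GLQF} have studied bridge location with prelocated facilities and with optional preferences. These papers bound approximation ratios for objectives made of travel costs. We are not aware of earlier work that determines which construction costs are compatible with strategyproofness.

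\paragraph{Median characterizations.}
Phantom medians are due to Moulin \cite{Moulin}. Border and Jordan \cite{BJ} introduced uncompromising mechanisms, and one step of our proof is their one-dimensional argument. Nonbossiness originates with Satterthwaite and Sonnenschein \cite{SS}, and the passage from individual to group strategyproofness is studied in general in \cite{BBM}. Barber\`a, Gul and Stacchetti \cite{BGS} characterize strategyproof mechanisms on the domain of \emph{all} multi-dimensional single-peaked preferences, and \cite{BMN,BMS} add feasibility constraints. The characterization in \cite{CLQW} was derived from \cite{BGS}. However, each region supplies only a one-parameter family of preferences, and a smaller domain can have more strategyproof mechanisms.

\paragraph{Truthful optimization of absolute losses.}
For regression with one data point per agent, Dekel, Fischer and Procaccia \cite{DFP} showed that minimizing the total absolute loss over a convex class is group strategyproof. Chen et al.\ \cite{CPPS} extended this to convex regularizers. We borrow the minimum-norm tie-breaking of \cite{DFP}. In their setting an agent cares about a single linear function of the outcome. Here she cares about both endpoints, and convexity is no longer sufficient. In budget aggregation with $\ell_1$ preferences, the utilitarian optimum on the simplex is strategyproof \cite{GKSA}. It is one of the moving phantom mechanisms of Freeman et al.\ \cite{FPPV}, whose phantoms depend on the reports through a normalization parameter; see also \cite{BFSU}. Our nets share the idea of phantoms that move. On a line with finitely many feasible locations, the optimum is known to be manipulable \cite{FFG}. Finally, our exchange inequalities resemble the exchange axioms of discrete convex analysis \cite{Murota}.

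\section{Model}\label{sec:model}

The obstacle starts at $o\in(0,1)$ and has length $L\in[0,1-o)$. There are $n_1\ge1$ \emph{left agents} with locations $x_i\in[0,o]$ and $n_2\ge1$ \emph{right agents} with locations $y_j\in[o+L,1]$, and $n=n_1+n_2$. The region of each agent is public. An edge is a pair $(a,b)\in[0,o]\times[o+L,1]$, and we call $b-a$ its length. The regions are half-open in \cite{CLQW}; we close them so that optimal edges exist. For a constant $k\in[0,1)$, the costs of a left agent and of a right agent are
\[
|x_i-a|+k(b-a)+(1-b)\qquad\text{and}\qquad |y_j-b|+k(b-a)+a .
\]
The social cost $SC$ is the sum of all these costs.

A deterministic mechanism maps the reported locations to an edge. A randomized mechanism maps them to a distribution over edges, and agents then evaluate expected costs. A mechanism is \emph{strategyproof} if no agent can lower her cost by reporting another location in her region. It is \emph{group strategyproof} if no coalition has such a joint misreport that strictly lowers the cost of every member. It is \emph{anonymous} if it is invariant under permutations of the reports within each region.

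\paragraph{Symmetric coordinates.}
We measure each region from its outer end. Put $u=a$, $v=1-b$, $z_j=1-y_j$, $\alpha=o$ and $\beta=1-o-L$. A profile is then a pair $(\x,\z)\in[0,\alpha]^{n_1}\times[0,\beta]^{n_2}$, and an edge is a point $w=(u,v)$ of $D=[0,\alpha]\times[0,\beta]$. We always write $w'=(u',v')$ for a second edge. Let
\[
s(w)=u+v,\qquad \theta=\frac{1-k}{2},\qquad \lambda=\frac{1+k}{1-k}=\frac{1-\theta}{\theta},\qquad \rho(d)=\max(-d,\lambda d).
\]
A left agent at $x$ has cost $k+x-2g_x(w)$, where
\[
g_x(w)=\min(x,u)-\theta s(w).
\]
So she maximizes her \emph{utility} $g_x$. In the same way, a right agent at $z$ maximizes $\min(z,v)-\theta s(w)$. Every statement about the left region therefore has a mirror image for the right region.

\begin{lemma}\label{lem:pref}
Let $w,w'\in D$.
\begin{enumerate}
\item[(a)] If $v'-v>\rho(u'-u)$, then $g_x(w)>g_x(w')$ for every $x$.
\item[(b)] If $v'-v\le\rho(u'-u)$ and $u'$ lies weakly between $x$ and $u$, then $g_x(w')\ge g_x(w)$.
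\end{enumerate}
\end{lemma}
\begin{proof}
We have $\min(x,u')-\min(x,u)\le\max(u'-u,0)$, with equality if $u'$ lies weakly between $x$ and $u$. Since $\max(d,0)-\theta d=\theta\rho(d)$, it follows that
$g_x(w')-g_x(w)\le\theta\big(\rho(u'-u)-(v'-v)\big)$, with equality in the same case.
\end{proof}

\paragraph{Construction costs.}
A \emph{construction cost} is a lower semicontinuous function $C:D\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. For $\tau>0$, a mechanism is \emph{optimal} if at every profile it returns only minimizers of $SC+\tau C$. The cost $C$ is \emph{implementable} if, for all $n_1,n_2\ge1$ and all $\tau>0$, some deterministic or randomized mechanism is optimal and strategyproof. A nonempty closed set $F\subseteq D$ is identified with the cost that is $0$ on $F$ and $+\infty$ elsewhere; for such a cost, $\tau$ plays no role.

\section{Characterizing Continuous and Nonbossy Mechanisms}\label{sec:cha}

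In this section all mechanisms are deterministic, and $n_1,n_2$ are fixed. We start with two properties.

\begin{definition}
Let a left agent change her report from $x_i$ to $x_i'$, and let $w$ and $w'$ be the outcomes before and after the change.
A mechanism is \emph{uncompromising} if $w'=w$ whenever $x_i<u$ and $x_i'\le u$, or $x_i>u$ and $x_i'\ge u$.
It is \emph{nonbossy} if $w'=w$ whenever agents at $x_i$ and at $x_i'$ are both indifferent between $w$ and $w'$.
In each case the mirror condition is required for the right agents.
\end{definition}

Call a function $\varphi$ on an interval \emph{gentle} if all its difference quotients lie in $[-1,\lambda]$. Equivalently, $\varphi(t')-\varphi(t)\le\rho(t'-t)$ for all $t,t'$. Below, $p$ ranges over $\{0,\dots,n_1\}$ and $q$ over $\{0,\dots,n_2\}$.

\begin{definition}\label{def:net}
A \emph{net} consists of gentle functions $\varphi_0\le\dots\le\varphi_{n_2}$ from $[0,\alpha]$ to $[0,\beta]$ (the \emph{rows}), gentle functions $\psi_0\le\dots\le\psi_{n_1}$ from $[0,\beta]$ to $[0,\alpha]$ (the \emph{columns}), and points $(u_{pq},v_{pq})\in D$ (the \emph{nodes}), such that:
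\begin{enumerate}
\item[(N1)] $v_{pq}=\varphi_q(u_{pq})$ and $u_{pq}=\psi_p(v_{pq})$, the numbers $u_{pq}$ are nondecreasing in $p$, and the numbers $v_{pq}$ are nondecreasing in $q$;
\item[(N2)] $(t-u_{pq})\big(t-\psi_p(\varphi_q(t))\big)\ge0$ and $(y-v_{pq})\big(y-\varphi_q(\psi_p(y))\big)\ge0$ for all $(t,y)\in D$.
\end{enumerate}
\end{definition}

Condition (N2) says that the curve $v=\varphi_q(u)$ passes from the left of the curve $u=\psi_p(v)$ to its right at their node, and that the second curve passes from below the first to above it. The curves may touch elsewhere.

We write $\med(\x;(t_p)_p)$ for the median of the $n_1$ left reports and $n_1+1$ phantoms $t_0,\dots,t_{n_1}$, and we use the same notation on the right.

\begin{mechanism}[\textsc{NetMedian}]\label{mec:net}
Fix a net. Given $(\x,\z)$, let $U_q(\x)=\med(\x;(u_{pq})_p)$ and $V_p(\z)=\med(\z;(v_{pq})_q)$. Return
\[
u=\med\Big(\x;\big(\psi_p(V_p(\z))\big)_p\Big),\qquad v=\med\Big(\z;\big(\varphi_q(U_q(\x))\big)_q\Big).
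\]
\end{mechanism}

Each region thus takes a median with phantoms supplied by the other region. If all rows and columns are constant, this is a two-dimensional generalized median.

\begin{theorem}\label{thm:net}
Let $k\in[0,1)$. For a deterministic anonymous mechanism $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is strategyproof, continuous and nonbossy.
\item[(ii)] $f$ is strategyproof and uncompromising.
\item[(iii)] $f$ is \textsc{NetMedian} for some net.
\end{enumerate}
Every such mechanism is group strategyproof.
\end{theorem}

\begin{example}\label{ex:counter}
Let $\alpha=\beta$. Take $\psi_0=\varphi_0=0$, and $\psi_p=\alpha$ and $\varphi_q(t)=t$ for $p,q\ge1$. Each row meets each column once, and these points are the nodes. The mechanism is
\[
u=\max_i x_i,\qquad v=\min\big(\max_i x_i,\ \max_j z_j\big).
\]
It is anonymous and group strategyproof. It is not a generalized median, because $v$ depends on the left reports. Its edge touches the obstacle only if a report does, so it contradicts \cite[Corollary~1]{CLQW} for half-open regions as well.
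\end{example}

The proof of Theorem~\ref{thm:net} uses three lemmas. The first describes the effect of a single report.

\begin{lemma}\label{lem:single}
Let $f$ be uncompromising. Suppose that, with all other reports fixed, the reports $x_i<x_i'$ of a left agent give different outcomes $w,w'$. Then $x_i\le u<u'\le x_i'$, and agents at $x_i$ and $x_i'$ are not both indifferent between $w$ and $w'$. Neither of them gains by making the other's report if and only if $-1\le\frac{v'-v}{u'-u}\le\lambda$.
\end{lemma}
\begin{proof}
Since $w\ne w'$ and $f$ is uncompromising, we have $x_i\le u<x_i'$ and $x_i<u'\le x_i'$. If $u'\le u$, then the report $u'$ would give both $w$ and $w'$. So $u<u'$. Put $d=s(w')-s(w)$. Passing from $w$ to $w'$ changes the utility at $x_i$ by $-\theta d$ and the utility at $x_i'$ by $u'-u-\theta d$. These two numbers differ. Neither agent gains exactly when $0\le d\le (u'-u)/\theta=(1+\lambda)(u'-u)$.
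\end{proof}

We will often use the following counting rule. If $t_0\le\dots\le t_{n_1}$, and if $p$ left reports are greater than $t$ and $\bar p$ are at least $t$, then
\begin{equation}\label{eq:count}
\med(\x;t_0,\dots,t_{n_1})=t\quad\Longleftrightarrow\quad t_p\le t\le t_{\bar p}.
\end{equation}

For a net, define
\[
\Psi_\x(y)=\med\big(\x;(\psi_p(y))_p\big),\qquad \Phi_\z(t)=\med\big(\z;(\varphi_q(t))_q\big).
\]
These functions are gentle, because they are medians of gentle functions and constants. Our aim is to show that the output of \textsc{NetMedian} lies on both curves $u=\Psi_\x(v)$ and $v=\Phi_\z(u)$.

A \emph{transversal} is a continuous function $\psi:[0,\beta]\to[0,\alpha]$ together with \emph{heights} $h_0\le\dots\le h_{n_2}$ in $[0,\beta]$ such that, for all $q$ and $y$,
\begin{equation}\label{eq:trans}
y\le h_q\ \Longrightarrow\ y\le\varphi_q(\psi(y)),\qquad y\ge h_q\ \Longrightarrow\ y\ge\varphi_q(\psi(y)).
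\end{equation}
By (N1) and (N2), each column $\psi_p$ with heights $(v_{pq})_q$ is a transversal. Say that $\z$ is \emph{generic for $t$} if no $z_j$ equals any $\varphi_q(t)$. For each $t$, such profiles are dense.

\begin{lemma}\label{lem:sign}
Let $\z$ be generic for $t$, let $y=\Phi_\z(t)$, and let $q$ be the number of right reports greater than $y$. For a transversal $(\psi,h)$, put $y^*=y$ if $y$ is one of the right reports, and $y^*=h_q$ otherwise. Then
\[
\sgn\big(\psi(\med(\z;h))-t\big)=\sgn\big(\psi(y^*)-t\big).
\]
Moreover, if $y$ is not a right report, then $y=\varphi_q(t)$.
\end{lemma}
\begin{proof}
Let $\bar q$ be the number of right reports that are at least $y$. By \eqref{eq:count}, $\varphi_q(t)\le y\le\varphi_{\bar q}(t)$. If $y$ is not a report, then $q=\bar q$, which gives the last claim.

Let $e=\med(\z;h)$. If the two signs differ, then $e\ne y^*$, and by continuity $\psi(r)=t$ for some $r$ in the closed interval between $y^*$ and $e$.

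\textbf{Case 1.} $y$ is a report. By genericity, $\varphi_q(t)<y<\varphi_{\bar q}(t)$. If $e>y$, then at most $q$ reports are at least $e$, so $r\le e\le h_q$ by \eqref{eq:count}. Now \eqref{eq:trans} gives $r\le\varphi_q(t)<y$, although $r\ge y$. If $e<y$, then in the same way $r\ge e\ge h_{\bar q}$, so $r\ge\varphi_{\bar q}(t)>y$, although $r\le y$.

\textbf{Case 2.} $y$ is not a report. If $e>h_q$, then $r\ge h_q$, and \eqref{eq:trans} gives $e\ge r\ge\varphi_q(t)=y$. So at most $q$ reports are at least $e$, and \eqref{eq:count} gives $e\le h_q$, a contradiction. If $e<h_q$, then in the same way $e\le r\le y$. So at least $q$ reports exceed $e$, and $e\ge h_q$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:fixed}
The output of \textsc{NetMedian} satisfies $u=\Psi_\x(v)$ and $v=\Phi_\z(u)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first identity. Put $H_q=\varphi_q(U_q(\x))$, so that $v=\med(\z;H)$.

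\emph{Step 1: $\Psi_\x(H_q)=U_q(\x)$.} Let $t=U_q(\x)$, with counts $p,\bar p$ as in \eqref{eq:count}. Then $u_{pq}\le t\le u_{\bar pq}$. By (N1) and (N2), $\psi_p(H_q)\le t\le\psi_{\bar p}(H_q)$, and \eqref{eq:count} gives the claim.

\emph{Step 2: $\Psi_\x$ with heights $H$ is a transversal.} Fix $y\in[0,\beta]$, and suppose first that no $x_i$ equals any $\psi_p(y)$. Apply the mirror image of Lemma~\ref{lem:sign} to each row $\varphi_q$. It gives $\sgn(H_q-y)=\sgn(R_q-y)$, where either $R_q=\varphi_q(\Psi_\x(y))$ for all $q$, or there is an index $p$ with $\Psi_\x(y)=\psi_p(y)$ and $R_q=v_{pq}$ for all $q$. In both cases $R_q$ is nondecreasing in $q$, and $(y-R_q)(y-\varphi_q(\Psi_\x(y)))\ge0$. Hence $H_{q+1}<y<H_q$ is impossible, and
\[
(y-H_q)\big(y-\varphi_q(\Psi_\x(y))\big)\ge0 .
\]
By continuity in $\x$, both conclusions hold for every $\x$. As $y$ is arbitrary, the heights are nondecreasing, and \eqref{eq:trans} holds for $y\ne H_q$. For $y=H_q$ it follows from Step~1.

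\emph{Step 3.} Fix $t\in[0,\alpha]$, suppose that $\z$ is generic for $t$, and take $y,q$ from Lemma~\ref{lem:sign}. If $y$ is a report, put $r_p=\psi_p(y)$ and $r=\Psi_\x(y)$. Otherwise put $r_p=u_{pq}$ and $r=U_q(\x)$. In both cases $r=\med(\x;(r_p)_p)$. Applying Lemma~\ref{lem:sign} to the columns and, by Steps~1 and~2, to $\Psi_\x$, we obtain
\[
\sgn\big(\psi_p(V_p(\z))-t\big)=\sgn(r_p-t),\qquad \sgn\big(\Psi_\x(v)-t\big)=\sgn(r-t).
\]
The median commutes with the nondecreasing map $\sgn(\,\cdot-t)$, so the first equality gives $\sgn(u-t)=\sgn(r-t)$. Therefore $(u-t)(\Psi_\x(v)-t)\ge0$. By continuity this holds for every $\z$. As $t$ is arbitrary, $u=\Psi_\x(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\textbf{(iii)$\Rightarrow$(i).} Continuity is clear. For fixed $\z$, the coordinate $u$ is a median of $\x$ with fixed phantoms, and the outcome is $(u,\Phi_\z(u))$ by Lemma~\ref{lem:fixed}. The mirror statement holds for fixed $\x$. So $f$ is uncompromising. Since $\Phi_\z$ and $\Psi_\x$ are gentle, Lemma~\ref{lem:single} shows that $f$ is strategyproof and nonbossy.

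\textbf{(i)$\Rightarrow$(ii).} Let the outcome be $w$, let $x_i<u$, and let $S$ be the set of reports of agent $i$ in $[0,u)$ that give $w$. By continuity, $S$ is closed in $[0,u)$. Let $x\in S$, and let $x'$ be a nearby report with outcome $w'$. Then $x,x'<\min(u,u')$, so agents at $x$ and $x'$ both compare $w$ and $w'$ by $s$ alone. Strategyproofness gives $s(w)=s(w')$, and nonbossiness gives $w=w'$. So $S$ is also open, and $S=[0,u)$. The report $u$ gives $w$ by continuity. The case $x_i>u$ is the same, with $u-\theta s$ in place of $s$.

\textbf{(ii)$\Rightarrow$(iii).} By Lemma~\ref{lem:single}, raising left reports increases $u$ by some $d\ge0$ and increases $s$ by an amount in $[0,(1+\lambda)d]$. The mirror statement also holds, so $s$ is nondecreasing in every report.

Let $\x^p$ consist of $p$ reports at $\alpha$ and $n_1-p$ reports at $0$, and define $\z^q$ similarly. Write $f=(f_1,f_2)$. Consider a profile with outcome $(u,v)$, and take the counts $p,\bar p$ of \eqref{eq:count} at $t=u$. Moving the left reports above $u$ to $\alpha$, and those below $u$ to $0$, leaves the outcome unchanged. Then moving the reports at $u$ to $0$, or to $\alpha$, shows that $f_1(\x^p,\z)\le u\le f_1(\x^{\bar p},\z)$. By \eqref{eq:count} and symmetry,
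\begin{equation}\label{eq:moulin}
f_1(\x,\z)=\med\big(\x;(f_1(\x^p,\z))_p\big),\qquad f_2(\x,\z)=\med\big(\z;(f_2(\x,\z^q))_q\big).
\end{equation}

We now define the net. Let $(u_{pq},v_{pq})=f(\x^p,\z^q)$. Write $t\one$ for the profile of a region in which everyone reports $t$, and put
\[
\varphi_q(t)=\med\big(0,\ s(f(t\one,\z^q))-t,\ \beta\big),\qquad
\psi_p(y)=\med\big(0,\ s(f(\x^p,y\one))-y,\ \alpha\big).
\]
The rows are ordered because $s$ is nondecreasing in the reports. By \eqref{eq:moulin}, $f_1(t\one,\z^q)$ is the projection of $t$ onto $[u_{0q},u_{n_1q}]$. Hence $s(f(t\one,\z^q))$ has difference quotients in $[0,1+\lambda]$, and the rows are gentle. The same holds for the columns.

By \eqref{eq:moulin}, $f_1(\x,\z^q)=U_q(\x)$. Moving all left reports to this point does not change the outcome, so
\begin{equation}\label{eq:row}
f(\x,\z^q)=\big(U_q(\x),\ \varphi_q(U_q(\x))\big).
\end{equation}
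This identity, its mirror image and the monotonicity above give (N1). Substituting them into \eqref{eq:moulin} gives the formula of Mechanism~\ref{mec:net}.

It remains to prove (N2), and by symmetry we prove its first inequality. Let $y=\varphi_q(t)$ and $(t',y')=f(t\one,\z^q)$. Suppose that $t<u_{pq}$. Then $t'=\max(t,u_{0q})\le u_{pq}$, and the definition of $\varphi_q$ gives $y'\le y\le t'+y'-t$. Let $\x$ have $p$ reports at $t'$ and the others at $0$. By \eqref{eq:count}, $U_q(\x)=t'$, so $f(\x,\z^q)=(t',y')$ by \eqref{eq:row}. As $f$ is uncompromising, $f(\x,y'\one)=(t',y')$ too. Raising the reports gives
\[
s(f(\x^p,y\one))\ge t'+y'\ge t+y,
\]
and therefore $\psi_p(y)\ge t$. If $t>u_{pq}$, then $t'=\min(t,u_{n_1q})\ge u_{pq}$ and $t'+y'-t\le y\le y'$. We take $p$ reports at $\alpha$ and the others at $t'$, and lower the reports instead. This gives $\psi_p(y)\le t$.

\textbf{Group strategyproofness.} Suppose that a coalition changes the outcome from $w$ to $w'$ and that all its members strictly gain. At least one of
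\[
v-v'\le\rho(u-u'),\qquad u-u'\le\rho(v-v')
\]
holds. Indeed, otherwise both differences are positive and $v-v'>\lambda(u-u')>\lambda^2(v-v')$, although $\lambda\ge1$. Assume by symmetry that the first holds. By Lemma~\ref{lem:pref}(b), the location of each left member lies strictly on the same side of $u$ as $u'$. So we may move all left members to $u'$, in both the true and the false profile, without changing either outcome. The two profiles now have the same left part $\hat\x$. Both outcomes lie on the gentle curve $\Psi_{\hat\x}$, so the second inequality holds as well. By the mirror argument we may move all right members to $v'$ in both profiles. The profiles are now equal, so $w=w'$, a contradiction.
\end{proof}

\begin{remark}
Both extra assumptions in (i) are needed. Let $\alpha\le\beta$, let $u(\x)$ be \emph{any} symmetric function with $\max_i x_i\le u(\x)\le\alpha$, and return $(u,\alpha-u)$. Every left agent obtains a best point of the segment $s=\alpha$, so the mechanism is strategyproof. For $u(\x)=(\max_i x_i+\alpha)/2$ it is continuous but not uncompromising. On the other hand, return $(\alpha,0)$ if all left reports exceed $\theta\alpha$, and $(0,0)$ otherwise. This mechanism is anonymous, strategyproof and nonbossy, but not continuous.
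\end{remark}

\section{Social Cost with a Construction Cost}\label{sec:soc}

In this section we determine the implementable costs. Put $\eta=2/\tau$. Minimizing $SC+\tau C$ is equivalent to minimizing
\begin{equation}\label{eq:obj}
C(u,v)-A(u)-B(v),
\end{equation}
where $A$ and $B$ are the concave functions
\[
A(u)=\eta\Big(\sum_i\min(x_i,u)-\theta nu\Big),\qquad B(v)=\eta\Big(\sum_j\min(z_j,v)-\theta nv\Big).
\]

\begin{definition}\label{def:adm}
A construction cost $C$ is \emph{admissible} if it is convex and, for all $w,w'\in D$ and $\delta>0$,
\begin{align}
2\delta\le v'-v-\rho(u'-u)\quad&\Longrightarrow\quad C(u,v+\delta)+C(u',v'-\delta)\le C(w)+C(w'),\tag{E1}\label{eq:E1}\\
2\delta\le u'-u-\rho(v'-v)\quad&\Longrightarrow\quad C(u+\delta,v)+C(u'-\delta,v')\le C(w)+C(w').\tag{E2}\label{eq:E2}
\end{align}
\end{definition}

By Lemma~\ref{lem:pref}(a), condition \eqref{eq:E1} concerns two edges of which every left agent strictly prefers the first. It says that moving their right endpoints toward each other does not increase their combined construction cost.

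\subsection{An Optimal Mechanism}

\begin{mechanism}[\textsc{OptTotalCost}]\label{mec:opt}
Given $(\x,\z)$, return the minimizer of $SC+\tau C$ for which $u^2+v^2$ is smallest.
\end{mechanism}

For convex $C$, the minimizers form a nonempty compact convex set. So the mechanism is well defined, and it is anonymous.

\begin{theorem}\label{thm:suff}
Let $k\in[0,1)$ and let $C$ be admissible. For all $n_1,n_2\ge1$ and $\tau>0$, Mechanism~\ref{mec:opt} is optimal and group strategyproof, and it is \textsc{NetMedian} for some net.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:net}, it suffices to show that the mechanism is uncompromising and strategyproof. By symmetry we consider only left agents.

Let $w$ be the outcome, and let an agent change her report from $x_i\ne u$ to $x_i'$. Suppose first that $x_i'$ is strictly on the same side of $u$ as $x_i$. Then \eqref{eq:obj} changes by a constant in a neighborhood of $w$. So $w$ is a local minimizer of the new convex objective, and hence a global one. The old and new sets of minimizers agree near $w$. Thus $w$ minimizes the norm on the new set locally, and by convexity globally. Suppose next that $x_i'=u$. The value of \eqref{eq:obj} at an edge with first coordinate $t$ changes by $\eta(\min(x_i,t)-\min(u,t))$, and this expression attains its minimum at $t=u$. So the new set of minimizers contains $w$ and is contained in the old one. In both cases the outcome is still $w$, and the mechanism is uncompromising.

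Now let $w$ and $w'$ be the outcomes at two profiles $(\x,\z)$ and $(\x',\z)$. Suppose that $2\delta=v'-v-\rho(u'-u)$ is positive. By concavity, $B(v+\delta)+B(v'-\delta)\ge B(v)+B(v')$. Together with \eqref{eq:E1}, this shows that replacing $w$ by $(u,v+\delta)$ and $w'$ by $(u',v'-\delta)$ does not increase the sum of the two objectives. Hence $(u',v'-\delta)$ is optimal for $(\x',\z)$. Its norm is smaller than that of $w'$, a contradiction. So $v'-v\le\rho(u'-u)$, and likewise with $w$ and $w'$ exchanged. Strategyproofness follows from Lemma~\ref{lem:single}.
\end{proof}

\subsection{Necessity of the Condition}

\begin{theorem}\label{thm:nec}
Let $k\in(0,1)$. Every implementable construction cost is admissible.
\end{theorem}

In the proof we take $n_1=n_2=m$, so that $\theta n=(1-k)m$. On an interval that contains no left report and has $p$ left reports above it, $A$ has slope $\eta(p-(1-k)m)$. The available slopes therefore run from $-\eta(1-k)m$ to $\eta km$ in steps of $\eta$, and the same holds for $B$. We first choose $\eta$ small, which fixes $\tau$, and then choose $m$ large. Since $0<k<1$, both ends of the range grow without bound.

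We first prove convexity. If it fails, the optimum jumps across a gap, and we arrange that the sum of two agents' reports decides on which side it falls.

\begin{lemma}\label{lem:convex}
If $k\in(0,1)$ and $C$ is implementable, then $C$ is convex.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $B^*$ be a concave quadratic polynomial with $B^*(0)=0$. We claim that
\[
J^*(u)=\min_{v\in[0,\beta]}\big(C(u,v)-B^*(v)\big)
\]
is convex. This function is lower semicontinuous and bounded below. If it is not convex, there are $u_0<c<u_1$ and an affine function $\ell$ that agrees with $J^*$ at $u_0$ and $u_1$ and has $\ell(c)<J^*(c)$. By lower semicontinuity, there are $\gamma,\xi>0$ such that
\[
J^*\ge\ell+\gamma\quad\text{on}\quad I=[c-3\xi,c+3\xi]\subset(u_0,u_1).
\]

Fix $0<\eta<\gamma/5$. For large $m$, the nonincreasing function $v\mapsto\lfloor(1-k)m+(B^*)'(v)/\eta\rfloor$ takes values in $\{0,\dots,m\}$. Choose $\z$ so that this is the number of right reports above $v$, for all but finitely many $v$. Then $|B-B^*|\le\eta$. So $J(u)=\min_v(C(u,v)-B(v))$ satisfies $J^*-\eta\le J\le J^*+\eta$. The first coordinates of the optimal edges are the minimizers of $J-A$.

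Suppose that at most three left reports lie outside $\{0,\alpha\}$. Then $A_0\le A\le A_0+3\eta$ for a linear function $A_0$. Let $M$ be the smaller of the values of $\ell-A_0$ at $u_0$ and $u_1$. We have $J-A\ge M+\gamma-4\eta$ on $I$, while $J-A\le M+\eta$ at $u_0$ or at $u_1$. Hence no optimal edge has its first coordinate in $I$.

Put left agents $1$ and $2$ at $c$, and move the other left agents continuously from $0$ to $\alpha$, one after another. The quantity
\[
\Delta=\min_{u\le c-3\xi}(J-A)(u)-\min_{u\ge c+3\xi}(J-A)(u)
\]
is finite and changes continuously. At the start all slopes of $A$ are at most $\eta(2-(1-k)m)$, and at the end they are at least $\eta(km-2)$. The numbers $J(u_0)$, $J(u_1)$ and $\min J$ are bounded independently of $m$. So for large $m$, $\Delta$ is negative at the start and positive at the end. Stop at a moment when $\Delta=0$. At most one of the agents $3,\dots,m$ is then outside $\{0,\alpha\}$.

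Now let agents $1$ and $2$ report $c+i\xi$ and $c+j\xi$, where $i,j\in\{-3,\dots,3\}$, and call this profile $(i,j)$. The function $A$ is unchanged to the left of $I$, and it changes by $\eta(i+j)\xi$ to the right of $I$. Thus all optimal first coordinates are to the left of $I$ if $i+j<0$, and to the right of $I$ if $i+j>0$.

Consider an optimal strategyproof mechanism. At a profile with $i+j<0$, an agent at any $x\in I$ has expected utility $\mathbb E[u-\theta s]$, which does not depend on $x$. By strategyproofness, this number is the same at two such profiles that differ in one report. All these profiles are connected to $(-3,-3)$ by lowering one report at a time, so the number is a constant $\pi_-$. At a profile with $i+j>0$, the expected utility is $x-\theta\,\mathbb E[s]$. By the same argument it equals $x+\pi_+$ for a constant $\pi_+$. Agent $1$ does not gain by moving from $(1,-2)$ to $(3,-2)$, or from $(-1,2)$ to $(-3,2)$. Therefore
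\[
c+\xi+\pi_+\le\pi_-\le c-\xi+\pi_+,
\]
a contradiction. This proves the claim, and its mirror image holds too.

\emph{Step 2.} Let $\varepsilon>0$ and $G(w)=C(w)+\varepsilon(u^2+v^2)$. For every $r\in\mathbb R^2$, the function $G(w)-r\cdot w$ has a unique minimizer. Indeed, take $B^*(v)=r_2v-\varepsilon v^2$. The first coordinate of a minimizer minimizes the strictly convex function $J^*(u)+\varepsilon u^2-r_1u$, so it is unique. The second coordinate is unique by symmetry.

We finish with a standard argument of convex analysis. Let $\widehat G(w)$ be the infimum of $\sum_i\mu_iG(w_i)$ over all convex combinations $w=\sum_i\mu_iw_i$. Then $\widehat G$ is convex and $\widehat G\le G$. The infimum is attained, by Carath\'eodory's theorem, compactness and lower semicontinuity. If $w$ is in the relative interior of $\{\widehat G<\infty\}$, then $\widehat G$ has a subgradient $r$ at $w$. Every point of positive weight in an optimal combination for $w$ minimizes $G(w')-r\cdot w'$. These points therefore coincide, and $G(w)=\widehat G(w)$. Any other point $w$ with $\widehat G(w)<\infty$ is a limit of relative interior points along a segment. Lower semicontinuity of $G$ and convexity of $\widehat G$ then give $G(w)\le\widehat G(w)$. So $G=\widehat G$ is convex. Letting $\varepsilon\to0$ shows that $C$ is convex.
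\end{proof}

Next we prove the exchange inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Lemma~\ref{lem:convex}, $C$ is convex. By symmetry it suffices to prove \eqref{eq:E1}. Suppose that it fails for $w,w',\delta$. Then $C(w)$ and $C(w')$ are finite, and $u\ne u'$ by convexity.

Move $w$ and $w'$ toward each other by a small fraction $\varepsilon$ of their distance, and multiply $\delta$ by $1-2\varepsilon$. The hypothesis of \eqref{eq:E1} is preserved. Its right side does not increase, by convexity, and its left side is lower semicontinuous. So the inequality still fails for small $\varepsilon$. We may therefore assume that $u_-=\min(u,u')$ and $u_+=\max(u,u')$ are interior points of the projection of $\{C<\infty\}$ onto the first axis.

Since \eqref{eq:E1} fails, there is a compact interval $\Sigma$, of some length $\eta>0$, such that
\[
C(u',v')-C(u',v'-\delta)<\sigma\delta<C(u,v+\delta)-C(u,v)\qquad\text{for all }\sigma\in\Sigma .
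\]
For large $m$, choose $q\in\{0,\dots,m\}$ with $\sigma=\eta(q-(1-k)m)\in\Sigma$. Put $q$ right agents at $\beta$ and the others at $0$, so that $B(y)=\sigma y$. By convexity and the two inequalities above,
\begin{equation}\label{eq:apart}
\text{an optimal edge $(u,y)$ has $y<v+\delta$,\quad and an optimal edge $(u',y')$ has $y'>v'-\delta$.}
\end{equation}

The function $J(t)=\min_y(C(t,y)-\sigma y)$ is convex. It is bounded on a neighborhood of $[u_-,u_+]$, uniformly for $\sigma\in\Sigma$. So its one-sided derivatives at $u_-$ and $u_+$ are bounded independently of $m$. For $p=0,\dots,m$, let profile $p$ have the first $p$ left agents at $u_+$ and the others at $u_-$. The slope of $A$ is $\eta km$ below all left reports and $-\eta(1-k)m$ above them. Hence, for large $m$, every optimal first coordinate lies between the smallest and the largest left report. In particular it lies in $[u_-,u_+]$, it equals $u_-$ for $p=0$, and it equals $u_+$ for $p=m$.

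Let $w^p$ be the expected outcome of an optimal strategyproof mechanism at profile $p$. The utilities $g_{u_-}$ and $g_{u_+}$ are affine on $[u_-,u_+]\times[0,\beta]$. So strategyproofness for agent $p+1$ gives
\[
g_{u_-}(w^p)\ge g_{u_-}(w^{p+1}),\qquad g_{u_+}(w^{p+1})\ge g_{u_+}(w^p).
\]
Chaining these inequalities, we see that an agent at $u_-$ weakly prefers $w^0$ to $w^m$, and an agent at $u_+$ weakly prefers $w^m$ to $w^0$. By \eqref{eq:apart}, however, these two points are $(u,y)$ and $(u',y')$, in some order, with
\[
y'-y>v'-v-2\delta\ge\rho(u'-u).
\]
By Lemma~\ref{lem:pref}(a), both agents strictly prefer $(u,y)$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nec} fails for $k=0$. In that case every agent weakly prefers $w=(0,0)$ to $w=(d,d)$. So for small $d>0$, a constant mechanism is optimal on the nonconvex set $\{(0,0),(d,d)\}$.
\end{remark}

\section{Special Classes of Construction Costs}\label{sec:special}

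In this section we make the condition explicit. In each corollary the ``if'' direction also holds for $k=0$. Let $\mathcal L$ be the following family of functions of the edge:
\[
a,\qquad b,\qquad b-a,\qquad \mu a+(1-\mu)b\quad\Big(\frac{1-k}{2}\le\mu\le\frac{1+k}{2}\Big).
\]
Up to nonzero factors and additive constants, these are $u$, $v$, and $v-\kappa u$ with $\kappa\in\{-1\}\cup[1/\lambda,\lambda]$.

\begin{lemma}\label{lem:ridge}
A construction cost that is a finite sum of terms $c(\ell)$, with $\ell\in\mathcal L$ and $c$ convex, is admissible.
\end{lemma}
\begin{proof}
Convexity and the exchange inequalities are preserved by sums, and the family is symmetric in $u$ and $v$. So it suffices to check \eqref{eq:E1} for one term. For $\ell=u$ it is an equality. In the other cases we may take $\ell=v-\kappa u$ with $\kappa\in[-1,\lambda]$. Then $\ell(w')-\ell(w)\ge v'-v-\rho(u'-u)\ge2\delta$. The exchange moves these two values of $\ell$ toward each other by $\delta$, so the inequality follows from the convexity of $c$.
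\end{proof}

\subsection{Length-Based and Smooth Costs}

\begin{corollary}\label{cor:length}
Let $k\in(0,1)$. A construction cost $c(b-a)$ is implementable if and only if $c$ is convex on $[L,1]$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:ridge} and Theorem~\ref{thm:suff}. For necessity, apply Lemma~\ref{lem:convex} along the diagonal of $D$ from $(0,0)$ to $(\alpha,\beta)$, on which the length runs through $[L,1]$.
\end{proof}

In particular, Mechanism~\ref{mec:opt} minimizes the social cost under any maximum span. Generalized medians cannot do this.

\begin{proposition}\label{prop:gap}
Let $k\in[0,1)$, $o=\frac12$, $L=0$ and $n_1=n_2$, and let the feasible edges be those with $b-a\le\frac12$. Consider a deterministic mechanism that returns feasible edges and computes each endpoint from the reports of its own region. Its approximation ratio for the social cost is at least $\frac{2+k}{1+2k}$.
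\end{proposition}
\begin{proof}
Feasibility means $u+v\ge\frac12$. By symmetry, assume that $v\ge\frac14$ when all $x_i$ and $z_j$ are $0$. Move all left agents to $\frac12$, which does not change $v$. One left agent and one right agent together have cost $\frac12+2v+2k(1-u-v)$. This is at least $1+\frac k2$ for the mechanism, and it equals $\frac12+k$ at the feasible point $(u,v)=(\frac12,0)$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $k\in(0,1)$. A twice continuously differentiable construction cost is implementable if and only if it is convex and, as a function of $(a,b)$, satisfies
\[
-\min(C_{aa},C_{bb})\le C_{ab}\le\frac{1+k}{1-k}\min(C_{aa},C_{bb})
\]
at every edge.
\end{corollary}
\begin{proof}
Condition \eqref{eq:E1} is equivalent to the requirement that $C_v(w)\le C_v(w')$ whenever $v'-v>\rho(u'-u)$. One direction follows by letting $\delta\to0$, and the other by integrating along the exchange. The differences $w'-w$ in question fill the interior of the cone spanned by $(-1,1)$ and $(1,\lambda)$. So the requirement says that $C_v$ has nonnegative derivatives in these two directions, that is, $-\lambda C_{vv}\le C_{uv}\le C_{vv}$. Likewise, \eqref{eq:E2} says that $-\lambda C_{uu}\le C_{uv}\le C_{uu}$. Finally, $C_{uu}=C_{aa}$, $C_{vv}=C_{bb}$ and $C_{uv}=-C_{ab}$. Now apply Theorems~\ref{thm:suff} and~\ref{thm:nec}.
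\end{proof}

\subsection{Feasibility Constraints}

\begin{corollary}\label{cor:sets}
Let $k\in(0,1)$. A nonempty closed set $F$ of edges is implementable if and only if it is the set of edges that satisfy a (possibly infinite) family of constraints $\ell\le c$ or $\ell\ge c$, with $\ell\in\mathcal L$ and $c\in\mathbb R$.
\end{corollary}
\begin{proof}
Each such constraint is admissible by Lemma~\ref{lem:ridge}. For a set, the exchange inequalities say that the exchanged edges are feasible whenever $w$ and $w'$ are. This property and convexity are preserved by arbitrary intersections, so Theorem~\ref{thm:suff} gives sufficiency.

Conversely, an implementable set $F$ is admissible by Theorem~\ref{thm:nec}. Its upper boundary $u\mapsto\max\{v:(u,v)\in F\}$ is gentle. Otherwise \eqref{eq:E1}, applied to two points of this boundary, would give a feasible point above one of them. The lower boundary is gentle for the same reason. By \eqref{eq:E2}, so are the left and right boundaries, as functions of $v$.

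If $F$ has an interior point, then it is the intersection of its supporting half-planes at the points where the supporting line is unique \cite[Theorem~18.8]{Rock}. Consider such a line that is not parallel to an axis, and let $\kappa$ be its slope. Then $\kappa$ is a derivative of the upper or lower boundary, and $1/\kappa$ is a derivative of the left or right boundary. Both lie in $[-1,\lambda]$, so $\kappa\in\{-1\}\cup[1/\lambda,\lambda]$, as required. If $F$ is a segment, the same reasoning applies to the line containing it, and bounds on $u$ and $v$ cut $F$ out of that line. A single point is described by bounds on $u$ and $v$.
\end{proof}

Thus the planner may require that a pier at the middle of the pathway stand in a given interval. Other linear constraints can destroy strategyproofness even with few agents.

\begin{example}
Let $k=o=\frac12$ and $L=0$, and require $b\le2a+\frac12$. Put three left agents at $0$, and three right agents at $\frac12,1,1$ in the original coordinates. Up to a constant, the social cost is $3u+v$, and the constraint is $2u+v\ge\frac12$. The unique optimum is $(a,b)=(0,\frac12)$, and each left agent has cost $\frac34$. If one of them reports $\frac12$, the reported social cost becomes $u+v$ up to a constant. The unique optimum is then $(a,b)=(\frac14,1)$, and her true cost falls to $\frac58$.
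\end{example}

\section{Conclusion}

For $0<k<1$, we determined the construction costs for which the optimal pathway can be selected truthfully for all population sizes and weights. They are the convex costs that satisfy two exchange inequalities, and for them the optimum is group strategyproof. The resulting mechanisms are medians over nets. Such medians are exactly the deterministic, anonymous, continuous and nonbossy strategyproof mechanisms of the model.

Three questions remain open. The first is the best approximation ratio for costs that are not admissible, such as concave functions of the length or finite lists of candidate pathways. The second is the exact condition for $k=0$. The third is which nets remain strategyproof when agents can also misreport their region.

\begin{thebibliography}{99}

\bibitem{BBM} S.~Barber\`a, D.~Berga, and B.~Moreno. Individual versus group strategy-proofness: When do they coincide? \emph{Journal of Economic Theory}, 145(5), 2010.

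\bibitem{BGS} S.~Barber\`a, F.~Gul, and E.~Stacchetti. Generalized median voter schemes and committees. \emph{Journal of Economic Theory}, 61(2), 1993.

\bibitem{BMN} S.~Barber\`a, J.~Mass\'o, and A.~Neme. Voting under constraints. \emph{Journal of Economic Theory}, 76(2), 1997.

\bibitem{BMS} S.~Barber\`a, J.~Mass\'o, and S.~Serizawa. Strategy-proof voting on compact ranges. \emph{Games and Economic Behavior}, 25(2), 1998.

\bibitem{BJ} K.~C. Border and J.~S. Jordan. Straightforward elections, unanimity and phantom voters. \emph{Review of Economic Studies}, 50(1), 1983.

\bibitem{CLQW} H.~Chan, J.~Lin, Z.~Qin, and C.~Wang. Mechanism design for connecting regions under disruptions. arXiv:2605.18626, 2026. Preliminary version in \emph{AAAI}, 2025.

\bibitem{CW} H.~Chan and C.~Wang. Mechanism design for improving accessibility to public facilities. In \emph{AAMAS}, 2023.

\bibitem{CPPS} Y.~Chen, C.~Podimata, A.~D. Procaccia, and N.~Shah. Strategyproof linear regression in high dimensions. In \emph{EC}, 2018.

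\bibitem{BFSU} M.~de Berg, R.~Freeman, U.~Schmidt-Kraepelin, and M.~Utke. Truthful budget aggregation: Beyond moving-phantom mechanisms. arXiv:2405.20303, 2024.

\bibitem{DFP} O.~Dekel, F.~Fischer, and A.~D. Procaccia. Incentive compatible regression learning. \emph{Journal of Computer and System Sciences}, 76(8), 2010.

\bibitem{FFG} M.~Feldman, A.~Fiat, and I.~Golomb. On voting and facility location. In \emph{EC}, 2016.

\bibitem{FPPV} R.~Freeman, D.~M. Pennock, D.~Peters, and J.~Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 193, 2021. arXiv:1905.00457.

\bibitem{GLQF} X.~Geng, W.~Liu, G.~Qin, and Q.~Fang. Mechanism design for bridge location with optional preferences. arXiv:2609.39097, 2026.

\bibitem{GKSA} A.~Goel, A.~K. Krishnaswamy, S.~Sakshuwong, and T.~Aitamurto. Knapsack voting for participatory budgeting. \emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

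\bibitem{Moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4), 1980.

\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem{QWLFL} G.~Qin, C.~Wang, J.~Lin, Q.~Fang, and W.~Liu. Mechanism design for locating a bridge between regions with prelocated facilities. arXiv:2607.04309, 2026.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SS} M.~A. Satterthwaite and H.~Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies}, 48(4), 1981.

\end{thebibliography}

\end{document}
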